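\documentclass[12pt,oneside]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\F}{\mathcal F}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vt}{\vartheta}
\newcommand{\hv}{\hat\vartheta}
\newcommand{\one}{\mathbf 1}

\title{Optimal testing of instantaneous causality in presence of arbitrary volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\em Abstract:} We construct a test of instantaneous causality for VAR models whose errors are martingale differences with more than four moments. Its level is asymptotically exact without any mixing, smoothness or homoscedasticity condition, and unit roots are allowed. In this framework the size of the wild bootstrap CUSUM test can be arbitrarily close to one. The new test keeps the root-$T$ power of a CUSUM test, and it adapts to covariance paths of any Sobolev smoothness $\beta>1/4$. When the level is required to hold for all errors with $q$ moments and $q>\min(4+1/\beta,8\beta+2)$, the test attains the adaptive detection boundary of the Gaussian model, including its constant. Below this threshold no test attains the Gaussian rate, and ours attains the best possible rate up to a logarithmic factor.

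\vspace*{.2cm}\noindent{\em Keywords:} VAR model; Instantaneous causality; Conditional heteroscedasticity; Adaptive minimax testing.

\section{Introduction}

Two groups of variables are linked by instantaneous causality when the present of one group helps to predict the present of the other, given the past of both (Granger (1969), L\"utkepohl (2005)). In a VAR model this is a property of the off-diagonal block of the error covariance matrix. When that matrix moves over time, the hypothesis to be tested is that a whole path of covariances vanishes.

Giai Gianetto and Ra\"{\i}ssi (2015), hereafter GR, observed that Wald tests only see the average of this path. They proposed a CUSUM statistic with wild bootstrap critical values, and showed that the resulting test is valid and consistent. Their VAR is stable, and their errors are mixing with a deterministic, piecewise Lipschitz conditional covariance. They left conditional heteroscedasticity as an open case. Wu, Wu and Xiao (2025) treated time-varying variances with a kernel U-statistic. Their test is asymptotically normal and consistent. It depends on a bandwidth, and its local power is obtained at a rate slower than $T^{-1/2}$. We know of no optimality result for this testing problem. As for random volatility, Boswijk, Cavaliere, Georgiev and Rahbek (2021) justify the wild bootstrap in other testing problems under conditions that exclude leverage effects.

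Optimality is well understood for a signal in Gaussian white noise. The minimax testing rate over Sobolev balls is due to Ingster (1982) and the exact constant to Ermakov (1990); see Ermakov (2006) for weighted noise. Spokoiny (1996) found the $\log\log$ price of adaptation, whose sharp form is given by Ingster and Suslina (2003, Chapter 7) and discussed by Ji and Nussbaum (2012). Horowitz and Spokoiny (2001) obtained adaptive rates in regression. Marteau and Sapatinas (2016) showed in a sequence model that the rates deteriorate under arbitrarily dependent noise. These results do not cover martingale errors with unrestricted volatility.

This paper gives one test with three properties. First, its level is asymptotically exact, uniformly over VAR models with stable or unit roots and martingale difference errors with bounded moments of some order above four. This contains the model of GR and settles the case they left open. Second, it detects covariance paths of bounded variation at the rate $T^{-1/2}$. Third, it is adaptively minimax over Sobolev balls. For this last property the covariance path under the alternative is nonrandom, as in GR, and the errors under the alternative have more than eight moments. We prove matching lower bounds. They show how many moments must be assumed under the null for robustness to cost nothing, even in the constant: more than six are enough for every smoothness, and fewer than six are not.

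Several ingredients are borrowed. Recursive residuals go back to Brown, Durbin and Evans (1975), and we control them by the recursion of Lai and Wei (1982). Predictable variance stabilizing weights are used by Luedtke and van der Laan (2016) and Hadad et al.\ (2021). Our weights combine adaptive whitening (Cardoso and Laheld (1996)), matrix exponential updates (Tsuda, R\"atsch and Warmuth (2005)) and a telescoping argument like that of Gibbs and Cand\`es (2021). Adding a component of vanishing size to a test is the power enhancement device of Fan, Liao and Yao (2015). The spectral weights and the form of the Gaussian boundary come from the white noise theory above, and our second lower bound uses rare outliers in the spirit of Bahadur and Savage (1956).

Section 2 presents the model. Section 3 describes two limitations of the bootstrap test, introduces the new test and establishes its optimality. Section 4 evaluates the detection rates in some examples, and Section 5 concludes. All proofs are in the Appendix.

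\section{Vector autoregressive model with arbitrary volatility}

We observe $X_{-p+1},\dots,X_T\in\mathbb R^d$, where
\begin{equation}\label{var}
X_t=Ax_t+u_t,\qquad A=(A_1,\dots,A_p),\qquad x_t=(X_{t-1}',\dots,X_{t-p}')'.
\end{equation}
The integers $d$ and $p$ are fixed and known. Everything else may depend on $T$. The process is adapted to a filtration $(\F_t)$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ for its inner product, $\|\cdot\|_{op}$ for the operator norm and $\|\cdot\|_a$ for the $L^a$ norm. The letters $c,C$ denote positive constants that do not depend on $T$.

\medskip\noindent{\bf Assumption B1($\nu$):} Here $\nu>4$.
(i) $\det(I_d-\sum_iA_iz^i)\ne0$ for $|z|<1$, and $|A|+E|x_1|^2\le C$.
(ii) $E(u_t\mid\F_{t-1})=0$ and $E|u_t|^\nu\le C$ for $1\le t\le T$.

\medskip
Split $X_t$ and $u_t$ into subvectors of dimensions $d_1$ and $d_2$, and put
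\[
k=d_1d_2,\qquad \vt_t=u_{2t}\otimes u_{1t},\qquad f_t=E(\vt_t\mid\F_{t-1}).
\]
The next condition is needed only to identify constants in the power function. It is never used for the level.

\medskip\noindent{\bf Assumption B2:} There is a nonrandom symmetric matrix function $\Omega$ of bounded variation on $[0,1]$ such that, with $\Omega_t=\Omega(t/T)$,
\[
\lim_{n\to\infty}\limsup_{T\to\infty}\frac1T\sum_{t=1}^{T-n}
E\Big|\frac1n\sum_{j=1}^n(\vt_{t+j}\vt_{t+j}'-\Omega_{t+j})\Big|=0,
\qquad \tau^2:=\int_0^1|\Omega(r)|^2dr>0 .
\]

We use recursive residuals. Let
\[
G_t=I+\sum_{s=1}^tx_sx_s',\qquad \hat A_t=\Big(\sum_{s=1}^tX_sx_s'\Big)G_t^{-1},\qquad h_t=x_t'G_{t-1}^{-1}x_t .
\]
Dates with a large $h_t$ are discarded. With $\iota_t=\one\{h_t\le T^{-1/4}\}$, set
\[
\hat u_t=\iota_t(X_t-\hat A_{t-1}x_t)=\iota_tu_t+e_t,\qquad \hv_t=\hat u_{2t}\otimes\hat u_{1t}.
\]
Both $\iota_t$ and $e_t=\iota_t(A-\hat A_{t-1})x_t$ are $\F_{t-1}$-measurable. Therefore
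\begin{equation}\label{cmean}
E(\hv_t\mid\F_{t-1})=\iota_tf_t+e_{2t}\otimes e_{1t}.
\end{equation}

\begin{lem}\label{res}
Under {\bf B1}$(\nu)$,
\begin{gather*}
E\sum_t|e_t|^2\le CT^{2/\nu}\log T,\qquad E\sum_t(1-\iota_t)\le CT^{1/4}\log T,\\
\max_t|e_t|^2=O_p(T^{2/\nu-1/4}\log T),\qquad \sum_t|\hv_t-\vt_t|^2=O_p(T^{1-c}).
\end{gather*}
\end{lem}

\begin{rem}
Assumption A1 of GR takes $u_t=H(t/T)\epsilon_t$, with $H$ nonrandom and piecewise Lipschitz. There $(\epsilon_t)$ is a mixing martingale difference sequence with identity conditional covariance and $4\mu$ bounded moments, $\mu>1$. With square integrable initial values this implies {\bf B1}$(4\mu)$, and $f_t=\mathrm{vec}\,\Sigma^{12}(t/T)$, where $\Sigma=HH'$. Assumption {\bf B1} also allows GARCH errors, stochastic volatility with leverage, endogenous breaks and cointegration. Assumption {\bf B2} holds for $H(t/T)\epsilon_t$ when $(\epsilon_t)$ is mixing with constant fourth moments, or stationary and ergodic, provided $\tau>0$.
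\end{rem}

\section{Testing for instantaneous causality}

The null hypothesis is
\[
H_0:\quad f_t=0\ \text{ almost surely for all }t .
\]
It says that $X_{1t}$ does not enter the best linear predictor of $X_{2t}$ computed conditionally on the past. Under A1 it is exactly the null hypothesis of GR.

To describe alternatives, let $\phi_0(t)=1$ and $\phi_j(t)=\sqrt2\cos\{\pi j(t-\frac12)/T\}$ for $1\le j<T$. For a nonrandom path $f=(f_t)$ put $\tilde f_j=T^{-1}\sum_tf_t\phi_j(t)$, so that
\[
\|f\|_T^2:=T^{-1}\sum_t|f_t|^2=\sum_j|\tilde f_j|^2 .
\]
The Sobolev ball of smoothness $\beta$ and radius $L$ is
\[
\mathcal S(\beta,L)=\Big\{f:\sum_jj^{2\beta}|\tilde f_j|^2\le L^2\Big\}.
\]
Throughout, $\alpha\in(0,1)$ is fixed, $B$ is a standard Brownian motion in $\mathbb R^k$, and $c_\alpha$ is the $(1-\alpha)$ quantile of $\sup_{r\le1}|B(r)|^2$.

\subsection{The wild bootstrap test}

The test $W_b$ of GR compares $S_b=\max_nT^{-1}|\sum_{t\le n}\vt_t|^2$ with the conditional $(1-\alpha)$ quantile of the same statistic after the $\vt_t$ are multiplied by independent standard Gaussian variables. We give this test the true errors and the exact bootstrap quantile.

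\begin{prop}\label{boot}
Let $d_1=d_2=1$.

(i) For every $\varepsilon>0$ there are conditionally Gaussian errors satisfying $H_0$, with conditional variances between two positive constants, such that $\liminf P(W_b\text{ rejects})\ge1-\varepsilon$.

(ii) Let $\beta,L>0$ and $\delta_T=o(T^{-\beta/(2\beta+2)})$. There are independent Gaussian errors with unit variances, $f\in\mathcal S(\beta,L)$ and $\|f\|_T\ge\delta_T$, such that $P(W_b\text{ rejects})\to\alpha$.
\end{prop}

The errors in (i) have one endogenous variance break, so they lie outside A1. The proposition shows that the result of GR does not extend to {\bf B1} unless the test is changed.

\subsection{A test taking into account arbitrary volatility}

The test uses two statistics. The first is a CUSUM of whitened products. Let $\gamma=\sqrt{\log T}$ and $\eta=\gamma/T$. Draw independent $\mathcal N(0,I_k)$ vectors $\zeta_t$, independent of $\F_T$, and put $y_t=\hv_t+\zeta_t/\gamma$. Starting from $\Theta_0=0$, compute
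\begin{equation}\label{filter}
R_t=\exp(-\Theta_{t-1}/2),\qquad z_t=R_ty_t,\qquad \Theta_t=\Theta_{t-1}+\eta(z_tz_t'-I_k),
\end{equation}
and set
\[
S_c=\max_{n\le T}\frac1T\Big|\sum_{t\le n}z_t\Big|^2 .
\]
By construction
\begin{equation}\label{tele}
T^{-1}\sum_{t\le n}(z_tz_t'-I_k)=\Theta_n/\gamma .
\end{equation}
We shall see that $\max_n|\Theta_n|=O_p(\log\gamma)$. Hence the partial sums of $z_t$ have the quadratic variation of a standard Brownian motion, even when the volatility cannot be estimated.

The second statistic looks for oscillating covariances. Fix $q\in[4,8]$, the number of moments that one is willing to assume under the null. Let $\ell=\log\log T$, and let $(N,b)$ range over the grid
\[
N\in\{(1+1/\ell)^i:i\ge0\}\cap[1,T],\qquad b\in\{i/\ell:i\ge1\}\cap(0,\ell].
\]
At each grid point define
\begin{gather*}
\kappa_j=\{1-(j/N)^{2b}\}_+,\qquad w_{st}=\frac1{\sqrt{NT}}\sum_{j=0}^{T-1}\kappa_j\phi_j(s)\phi_j(t),\qquad a_t=\sum_{s<t}w_{st}\hv_s,\\
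M=\sum_ta_t'\hv_t,\qquad V^2=\sum_t(a_t'\hv_t)^2,\qquad D=V+\lambda_T\max_t|a_t|+D_0,
\end{gather*}
where $\lambda_T=T^{2/q}\log^2T$ and $D_0=\sqrt T/\ell$. Set
\[
S_m=\max_{(N,b)}\big\{(M_+/D)^2-\log(D/D_0)\big\}.
\]
The test $W_q$ rejects $H_0$ when
\[
S_c>c_\alpha\qquad\text{or}\qquad S_m>2\ell+10\log\ell .
\]

In the next theorem $g:[0,1]\to\mathbb R^k$ is a fixed function of bounded variation with $\int_0^1|g|>0$.

\begin{thm}\label{level}
Assume {\bf B1}$(\nu)$.

(i) If $H_0$ holds and $\nu\ge q$, then $S_c\Rightarrow\sup_{r\le1}|B(r)|^2$ and $P(S_m>2\ell+10\log\ell)\to0$. Hence $P(W_q\text{ rejects})\to\alpha$.

(ii) Let $f_t=\delta_Ts_tg(t/T)$, where $0<\delta_T\le C$ and the scalars $s_t\ge1$ are $\F_{t-1}$-measurable with $Es_t^2\le C$. If $\sqrt T\delta_T\to\infty$, then $P(W_q\text{ rejects})\to1$.

(iii) Let $f_t=T^{-1/2}g(t/T)$. If {\bf B2} holds, $\Omega\ge cI$ and $E(\vt_t\vt_t'\mid\F_{t-1})\ge cI$, then
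\[
T^{-1/2}\sum_{t\le Tr}z_t\Rightarrow B(r)+\int_0^r\Omega(s)^{-1/2}g(s)\,ds .
\]
\end{thm}

Since the model may change with $T$, the convergence in (i) is uniform over all null models that satisfy {\bf B1}$(\nu)$ with the same constants. For $q=4$, parts (i) and (ii) give validity and consistency throughout the model of GR. The factor $s_t$ allows a covariance that moves with the volatility. Part (iii) shows that, for regular volatility, (\ref{filter}) gives the same limit as the infeasible weights $\Omega_t^{-1/2}$.

The power against Sobolev alternatives depends on two radii:
\begin{align*}
\rho_T(\beta,L,\tau)&=\left\{\frac{2(4\beta+1)^{1+1/(2\beta)}}{2\beta+1}\,
\frac{L^{1/\beta}\tau^2\log\log T}{T^2}\right\}^{\beta/(4\beta+1)},\\
\omega_T(\beta,q)&=T^{-(1-2/q)\theta},\qquad \theta=\max\Big\{\frac{2\beta}{2\beta+1},\frac12\Big\}.
\end{align*}

\begin{thm}\label{power}
Let $\beta>1/4$ and $L>0$. Assume {\bf B1}$(\nu)$ with $\nu>8$, and also $\nu\ge8/(4\beta-1)$ if $q<8$. Let $f\in\mathcal S(\beta,L)$ be nonrandom with $\|f\|_T\ge\omega_T(\beta,q)\log^4T$. Then $P(W_q\text{ rejects})\to1$ in each of the following cases:

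(a) $\|f\|_T/\rho_T(\beta,L,1)\to\infty$;

(b) {\bf B2} holds and $\liminf\|f\|_T/\rho_T(\beta,L,\tau)>1$.
\end{thm}

The test does not use $\beta$, $L$ or $\Omega$.

\begin{rem}
The vectors $\zeta_t$ only serve to cover degenerate errors. The proofs show that they can be omitted when $E(\vt_t\vt_t'\mid\F_{t-1})\ge cI$.
\end{rem}

\begin{rem}
Theorem \ref{power} uses only $S_m$. Under A1 with $4\mu\ge q$, one may therefore combine $S_m$ with $W_b$ in place of $S_c$. The resulting test has the asymptotic level of $W_b$, rejects whenever $W_b$ does, and has the power stated in Theorem \ref{power}.
\end{rem}

\subsection{Optimality of the test}

Fix $A$ and zero initial values. Fix piecewise Lipschitz covariance functions $\Sigma^{11}$ and $\Sigma^{22}$ with eigenvalues in $[c,C]$. Let $P_f$ be the law of (\ref{var}) with independent centred Gaussian errors whose covariance has diagonal blocks $\Sigma^{ii}(t/T)$ and vectorized off-diagonal block $f_t$. Only paths $f$ giving positive definite matrices are considered. Put $\Omega=\Sigma^{22}\otimes\Sigma^{11}$ and $\tau^2=\int|\Omega|^2$. The tests $\varphi_T$ below may be randomized and may use $A$, $\Sigma^{11}$, $\Sigma^{22}$ and $L$.

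\begin{thm}\label{lower}
(i) Let $1/4<\beta_0<\beta_1$, $L>0$ and $0<\varepsilon<1$. If $\limsup E_0\varphi_T\le\alpha$, then
\[
\limsup_{T\to\infty}\ \inf_{\beta\in[\beta_0,\beta_1]}\ 
\inf_{\substack{f\in\mathcal S(\beta,L)\\ \|f\|_T\ge(1-\varepsilon)\rho_T(\beta,L,\tau)}}E_f\varphi_T\le\alpha .
\]
(ii) Let $4<q\le8$, $\beta>1/4$ and $L>0$. Suppose that $\limsup E\varphi_T\le\alpha$ along every sequence of null models satisfying {\bf B1}$(q)$. Then for every positive sequence $\delta_T\to0$,
\[
\limsup_{T\to\infty}\ \inf_{\substack{f\in\mathcal S(\beta,L)\\ \|f\|_T\ge\delta_T\omega_T(\beta,q)}}E_f\varphi_T\le\alpha .
\]
\end{thm}

Theorem \ref{power} applies to the laws $P_f$ with the same $\tau$. Indeed {\bf B2} holds along sequences with $\|f\|_T\to0$, and case (a) covers sequences bounded away from zero. Comparing the exponents of $\rho_T$ and $\omega_T$ gives the threshold
\[
q^*(\beta)=\min(4+1/\beta,\ 8\beta+2).
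\]
If $q>q^*(\beta)$, then $W_q$ detects every alternative of norm at least $(1+\varepsilon)\rho_T$. No test can replace $1+\varepsilon$ by $1-\varepsilon$ over an interval of values of $\beta$, even if it knows that the errors are Gaussian and knows all nuisance parameters. If $4<q<q^*(\beta)$, every test that is valid under {\bf B1}$(q)$ is polynomially slower than $\rho_T$, and $W_q$ is optimal up to the factor $\log^4T$. The largest value of $q^*$ is $q^*(1/2)=6$.

\section{Numerical illustrations}

The table gives the exponent $e$ of the detection rate $T^{-e}$ over $\mathcal S(\beta,L)$, ignoring logarithms. The entries are computed from Proposition \ref{boot} and Theorem \ref{power}.

\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$\beta$&$W_b$ (at best)&$W_4$&$W_5$&$W_q$, $q>6$&$q^*(\beta)$\\ \hline
$1/2$&$1/6$&$1/4$&$3/10$&$1/3$&$6$\\
$1$&$1/4$&$1/3$&$2/5$&$2/5$&$5$\\
$2$&$1/3$&$2/5$&$4/9$&$4/9$&$9/2$\\ \hline
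\end{tabular}
\end{center}

Even $W_4$, which needs no knowledge of $\nu$, improves polynomially on $W_b$. In the bivariate Gaussian case with $\beta=1$, the boundary is
\[
\rho_T\approx1.49\,\Big\{L\,T^{-2}\log\log T\int_0^1\big(\Sigma^{11}(r)\Sigma^{22}(r)\big)^2dr\Big\}^{1/5}.
\]
These comparisons are asymptotic. We report no simulations, and approximations that rely on $\log\log T$ being large should be expected to converge slowly.

\section{Conclusion}

Instantaneous causality can be tested at an asymptotically exact level without a model for the volatility and without knowing the order of integration. The same test has root-$T$ power and is adaptively minimax. Robustness leaves the Gaussian detection boundary unchanged above the moment threshold $q^*(\beta)$ and changes its rate below that threshold. We have not determined the exact logarithmic factor when $q\le q^*(\beta)$. The minimax problem also remains open for $\beta\le1/4$, for random covariance paths, and for alternatives with fewer moments than in Theorem \ref{power}.

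\section*{Appendix}
\setcounter{section}{1}\setcounter{equation}{0}\setcounter{lem}{0}
\renewcommand{\thesection}{\Alph{section}}

We enlarge $\F_t$ by $\zeta_1,\dots,\zeta_t$. The following standard results are used.
\begin{itemize}
\item For martingale differences $\xi_t$ and $a>1$, with $a_*=\min(a,2)$, the Burkholder--Davis--Gundy inequalities give
\begin{equation}\label{bdg}
\Big\|\max_n\Big|\sum_{t\le n}\xi_t\Big|\Big\|_a\le C\Big(\sum_t\|\xi_t\|_a^{a_*}\Big)^{1/a_*},\quad
E\max_n\Big|\sum_{t\le n}\xi_t\Big|\le CE\Big(\sum_t|\xi_t|^2\Big)^{1/2}.
\end{equation}
\item If $E\max_t|\xi_t|=o(\sqrt T)$ and $T^{-1}\sum_{t\le Tr}\xi_t\xi_t'\to rI$ in probability for every $r$, then $T^{-1/2}\sum_{t\le Tr}\xi_t\Rightarrow B(r)$ (Ethier and Kurtz (1986), Theorem 7.1.4).
\item For symmetric matrices, $\tr e^{P+Q}\le\tr(e^Pe^Q)$ (the Golden--Thompson inequality).
\end{itemize}

\noindent{\bf Proof of Lemma \ref{res}}\quad
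The companion matrix has bounded norm and spectral radius at most one. By Schur triangularization its $j$th power has norm at most $Cj^{dp}$, so $E\sum|x_t|^2\le CT^C$. Put $\Lambda=\log\det G_T=\sum\log(1+h_t)$. Since $\log^2(\mathrm e+x)$ is concave, $\|\Lambda\|_2\le C\log T$. The second assertion follows from $\sum(1-\iota_t)\le\Lambda/\log(1+T^{-1/4})$.

Let $\tilde e_t=(A-\hat A_{t-1})x_t$ and $Q_t=\tr\{(\hat A_t-A)G_t(\hat A_t-A)'\}$. We have $\hat A_t=\hat A_{t-1}+(u_t+\tilde e_t)x_t'G_t^{-1}$ and $x_t'G_t^{-1}x_t=h_t/(1+h_t)$. Hence
\[
Q_t=Q_{t-1}+\frac{h_t|u_t|^2-|\tilde e_t|^2-2\tilde e_t'u_t}{1+h_t},\qquad |\tilde e_t|^2\le h_tQ_{t-1}.
\]
By induction all terms of the recursion are integrable. Thus $Q_n+\sum_{t\le n}|\tilde e_t|^2/(1+h_t)$ is a nonnegative submartingale. Its final mean is at most
\[
|A|^2+E\big(\Lambda\max_t|u_t|^2\big)\le CT^{2/\nu}\log T .
\]
This gives the first assertion. The third follows from Doob's inequality and $|e_t|^2\le T^{-1/4}Q_{t-1}$.

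Finally $|\hv_t-\vt_t|\le(1-\iota_t)|u_t|^2+2|e_t||u_t|+|e_t|^2$. The squares of the last two terms sum to $O_p(T^{4/\nu}\log^2T)$. The squares of the first sum to at most $\{\sum(1-\iota_t)\}^{1-4/\nu}(\sum|u_t|^\nu)^{4/\nu}=O_p(T^{1-c})$. $\quad\square$

\begin{lem}\label{avg}
Assume {\bf B1}$(\nu)$ and {\bf B2}, and let $1/a+4/\nu<1$ with $1<a<\infty$. Let $C_t$ be random matrices with $\sum|C_t|^a=O_p(T)$ and $\sum|C_{t+1}-C_t|^a=o_p(T)$. Then $\sum\langle C_t,\vt_t\vt_t'-\Omega_t\rangle=o_p(T)$.
\end{lem}

\noindent{\bf Proof}\quad
The matrices $Z_t=\vt_t\vt_t'-\Omega_t$ are bounded in $L^{\nu/4}$, and the exponent $a'$ conjugate to $a$ is smaller than $\nu/4$. For fixed $n$, shifting indices and using H\"older's inequality gives
\[
\sum_t\langle C_t,Z_t\rangle=\sum_{t\le T-n}\Big\langle C_t,n^{-1}\sum_{j=1}^nZ_{t+j}\Big\rangle+o_p(T).
\]
By interpolation, the limit in {\bf B2} also holds for moments of order $a'$. Apply H\"older's inequality again and let $n\to\infty$. $\quad\square$

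\begin{lem}\label{white}
Put $\Delta_t=\Theta_t-\Theta_{t-1}$, $U_t=\tr e^{\Theta_t}$ and $F_t=\tr e^{-\Theta_t}$. Under {\bf B1}$(\nu)$, whether or not $H_0$ holds,
\[
\max_t|\Theta_t|=O_p(\log\gamma),\qquad \sum_tU_t=O_p(T),\qquad \sum_t|\Delta_t|^2=O_p(T^{-c}).
\]
If $E(\vt_t\vt_t'\mid\F_{t-1})\ge cI$ for all $t$, then also $\max_tF_t=O_p(1)$.
\end{lem}

\noindent{\bf Proof}\quad
We may suppose $\nu\le8$. By (\ref{filter}), $\Theta_t\ge-\gamma I$, so
\begin{equation}\label{Rb}
\|R_t\|_{op}\le e^{\gamma/2}=T^{o(1)} .
\end{equation}
Lemma \ref{res} gives $\sum|y_t|^2=O_p(T)$ and $\max|y_t|=O_p(T^{2/\nu}\log T)$. Therefore $\max\eta|z_t|^2=O_p(T^{-c})$ and $\sum|\Delta_t|=O_p(\gamma e^\gamma)$. The bound on $\sum|\Delta_t|^2$ follows.

On the event $\max\eta|z_t|^2\le1$ we have $\exp(\eta z_tz_t')\le I+2\eta z_tz_t'$. Since $z_t'e^{\Theta_{t-1}}z_t=|y_t|^2$, the Golden--Thompson inequality yields
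\[
e^\eta U_t\le U_{t-1}+2\eta|y_t|^2 .
\]
Iterating gives $\max U_t=O_p(\gamma)$. Summing gives $\eta\sum_{t\ge1}U_t\le k+2\eta\sum|y_t|^2$, so $\sum U_t=O_p(T)$.

For $F_t$, Taylor's formula gives
\[
F_t-F_{t-1}=\eta\{F_{t-1}-\tr(R_t^4y_ty_t')\}+O(e^\gamma|\Delta_t|^2).
\]
Replace $y_t$ by $y_t^\circ=\vt_t+\zeta_t/\gamma$. By Lemma \ref{res} and (\ref{Rb}), the total absolute error is $o_p(1)$. Next replace $y_t^\circ y_t^{\circ\prime}$ by its conditional mean. By (\ref{bdg}) with $a=\nu/4$, the partial sums of these errors are uniformly $O_p(\eta e^{2\gamma}T^{4/\nu})=o_p(1)$. The conditional mean is at least $vI$ with $v=\gamma^{-2}$, and $\tr R_t^4\ge F_{t-1}^2/k$. Thus
\[
F_t-F_{t-1}\le\eta(F_{t-1}-vF_{t-1}^2/k)+\epsilon_t,\qquad \max_n\Big|\sum_{t\le n}\epsilon_t\Big|=o_p(1).
\]
The first term on the right is at most $\eta k/(4v)$, so $\max F_t=O_p(\gamma^3)$. With the bound on $\max U_t$, this proves $\max|\Theta_t|=O_p(\log\gamma)$.

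Under the last hypothesis we can take $v=c$. The first term is then negative whenever $F_{t-1}>k/c$. Summing from the last date at which $F$ was at most $\max(k,k/c)$ gives $\max F_t=O_p(1)$. $\quad\square$

\medskip
We shall need the integrals
\begin{gather*}
I_1=\int_0^1(1-x^{2\beta})dx=\frac{2\beta}{2\beta+1},\qquad \int_0^1x^{2\beta}(1-x^{2\beta})dx=\frac{I_1}{4\beta+1},\\
I_2=\int_0^1(1-x^{2\beta})^2dx=\frac{8\beta^2}{(2\beta+1)(4\beta+1)} .
\end{gather*}

\begin{lem}\label{ker}
Let $m=T/N$. Uniformly in $1\le N\le T$ and $b>0$,
\begin{gather*}
|w_{st}|\le\frac{C\sqrt m}{m+|t-s|},\qquad \sum_s|w_{st}|\le C\sqrt m\log T,\\
\sum_sw_{st}^2\le C,\qquad \sum_s(w_{st}-w_{st'})^2\le C\frac{|t-t'|^2}{m^2}.
\end{gather*}
Suppose that $b\to\beta$, $N\to\infty$ and $m\to\infty$, and fix $\varepsilon>0$. Then $\sum_{t>s}w_{st}^2$ and $\sum_{t<s}w_{st}^2$ tend to $I_2/2$, uniformly in $\varepsilon T\le s\le(1-\varepsilon)T$. The terms with $|t-s|>\varepsilon T$ contribute $o(1)$.
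\end{lem}

\noindent{\bf Proof}\quad
We have $w_{st}=(NT)^{-1/2}\{K(t-s)+K(t+s-1)\}$, where $K(i)=\frac12+\sum_{j\ge1}\kappa_j\cos(\pi ij/T)$. Since $\kappa_j$ decreases from one to zero, summation by parts gives
\[
|K(i)|\le C\min\{N,\ T/\mathrm{dist}(i,2T\mathbb Z)\}.
\]
Also $\mathrm{dist}(t+s-1,2T\mathbb Z)\ge|t-s|$. This proves the first three bounds and the last assertion. By orthogonality, the fourth sum equals $N^{-1}\sum_j\kappa_j^2\{\phi_j(t)-\phi_j(t')\}^2$, which gives the fourth bound.

Finally $K$ is even and $\sum_{-T<i\le T}K(i)^2=T(\frac12+\sum_{j\ge1}\kappa_j^2)\sim TNI_2$. The terms with $i=0$ or $|i|\ge\varepsilon T/2$ contribute $o(NT)$. For $s$ in the stated range, $K(t+s-1)$ is bounded. The limits follow. $\quad\square$

\medskip\noindent{\bf Proof of Proposition \ref{boot}}\quad
Given the data, the bootstrap partial sum process is a Brownian motion sampled at the times $T^{-1}\sum_{t\le n}\vt_t^2$. In particular the critical value is at most $c_\alpha T^{-1}\sum_t\vt_t^2$.

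(i) Let $\epsilon_{1t},\epsilon_{2t}$ be independent standard Gaussian variables and let $0<r_0<1$. Let $n^*$ be the first $n\ge r_0T$ such that $(\sum_{t\le n}\epsilon_{1t}\epsilon_{2t})^2>4c_\alpha n$. Put $u_{2t}=\epsilon_{2t}$. Put $u_{1t}=\epsilon_{1t}$ for $t\le n^*$ and $u_{1t}=\sqrt{r_0}\,\epsilon_{1t}$ afterwards. Then $H_0$ holds. By Donsker's theorem and the law of the iterated logarithm at zero, $\liminf P(n^*\le T)\ge1-\varepsilon$ if $r_0$ is small. On this event $S_b>4c_\alpha n^*/T$. The critical value is at most $c_\alpha(n^*/T+r_0)+o_p(1)\le2c_\alpha n^*/T+o_p(1)$.

(ii) Choose integers $N\le T/2$ with $N/T^{1/(2\beta+2)}\to\infty$ and $LN^{-\beta}\ge\delta_T$. Let $f_t=LN^{-\beta}\phi_N(t)$. The partial sums of $f$ are $O(TN^{-\beta-1})=o(\sqrt T)$, so $S_b\Rightarrow\sup B^2$. Moreover $T^{-1}\sum_{t\le Tr}\vt_t^2\to r$ uniformly in probability, so the critical value tends to $c_\alpha$. $\quad\square$

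\medskip\noindent{\bf Proof of Theorem \ref{level}}\quad
{\em The statistic $S_c$.} By (\ref{cmean}), $y_t=\iota_tf_t+e_{2t}\otimes e_{1t}+\xi_t$, with martingale differences
\[
\xi_t=\iota_t(\vt_t-f_t)+e_{2t}\otimes u_{1t}+u_{2t}\otimes e_{1t}+\zeta_t/\gamma .
\]
Lemma \ref{res}, the Cauchy--Schwarz inequality and (\ref{Rb}) give
\begin{equation}\label{three}
E\max_t|R_t\xi_t|+E\sum_t|R_t(e_{2t}\otimes e_{1t})|\le CT^{1/2-c},\qquad E\Big(\sum_t|\xi_t|^2\Big)^{1/2}\le C\sqrt T .
\end{equation}
Suppose that $\sum|f_t|^2=O_p(\sqrt T)$. Then $\sum|z_t-R_t\xi_t|^2=o_p(T)$. By (\ref{tele}) and Lemma \ref{white}, the martingale limit theorem applies and
\begin{equation}\label{fclt}
T^{-1/2}\sum_{t\le Tr}R_t\xi_t\Rightarrow B(r).
\end{equation}
This proves the assertion on $S_c$ in (i).

\smallskip{\em The statistic $S_m$ under $H_0$.} Let $c_T=T^{2/q}$ and define
\[
\bar\vt_t=\hv_t\one\{|\hv_t|\le c_T\},\qquad \bar\xi_t=\bar\vt_t-E(\bar\vt_t\mid\F_{t-1}),\qquad \bar r_t=\hv_t-\bar\xi_t .
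\]
Since $|\hv_t|\le|u_t|^2+|e_t|^2$, we have $|\hv_t-\bar\vt_t|\le2|u_t|^2\one\{2|u_t|^2>c_T\}+2|e_t|^2$. The first term has mean at most $Cc_T^{1-q/2}=Cc_T/T$. By (\ref{cmean}) and Lemma \ref{res}, $E\sum|\bar r_t|\le Cc_T\log T$. Also $|a_t|^2\le C\sum|\hv_s|^2=O_p(T)$ at all grid points simultaneously. Hence the event
\[
\mathcal A=\Big\{\sum|\bar r_t|\le c_T\log^{3/2}T,\ \text{ and }D\le T^2\text{ at every grid point}\Big\}
\]
has probability tending to one.

Fix a grid point. For $i\ge0$ with $D_i:=D_0(1+1/\ell)^i\le T^2$, put
\[
\chi_i^2=2\ell+10\log\ell+\log(D_i/D_0),\qquad
v_t=\frac{\chi_i}{D_i}\,a_t'\bar\xi_t\,\one\{\lambda_T|a_t|\le D_{i+1}\}.
\]
Then $\chi_i^2\le C\log T$ and $|v_t|\le4\chi_i/\log^2T$. For large $T$, the product $\prod_t(1+v_t)$ is positive and has mean one.

Suppose that $\mathcal A$ occurs, that this grid point causes rejection, and that $s:=D/D_i\in[1,1+1/\ell)$. Then $M\ge\chi_iD$ and all the indicators equal one. Moreover
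\[
\sum|a_t'\bar r_t|\le\lambda_T\max|a_t|\,(\log T)^{-1/2}.
\]
By the definition of $D$, it follows that $\sum v_t\ge\chi_i^2s-C$ and $\sum v_t^2\le\chi_i^2s^2$. Using $\log(1+v)\ge v-v^2/2-|v|^3$ for $|v|\le1/2$, we obtain
\[
\sum_t\log(1+v_t)\ge\chi_i^2(s-s^2/2)-C\ge\tfrac12\chi_i^2(1-\ell^{-2})-C .
\]
By Markov's inequality this has probability at most $Ce^{-\ell}\ell^{-5}(1+1/\ell)^{-i/4}$. The sum over $i$ is at most $Ce^{-\ell}\ell^{-4}$, and the grid has at most $C\ell^3e^\ell$ points. This completes the proof of (i).

\smallskip{\em Part (ii).} Write $g_t=g(t/T)$. Summation by parts gives $|\sum g_t'z_t|\le C\sqrt{TS_c}$. Since $R_t\ge U_{t-1}^{-1/2}I$,
\[
\sum_t\iota_tg_t'R_tf_t\ge\delta_T\sum_t\iota_t|g_t|^2U_{t-1}^{-1/2}
\ge\delta_T\frac{(\sum_t\iota_t|g_t|)^2}{\sum_tU_{t-1}^{1/2}} .
\]
By Lemmas \ref{res} and \ref{white}, the right side divided by $T\delta_T$ is bounded away from zero in probability. If $\delta_T\le T^{-1/4}$, then $\sum g_t'R_t\xi_t=O_p(\sqrt T)$ by (\ref{fclt}) and summation by parts. Otherwise this sum is $O_p(e^{\gamma/2}\sqrt T)$ by (\ref{bdg}) and (\ref{three}). In both cases it is $o_p(T\delta_T)$, as is the contribution of $e_{2t}\otimes e_{1t}$. Hence $S_c\to\infty$ in probability.

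\smallskip{\em Part (iii).} By (\ref{three}), (\ref{fclt}) and Lemma \ref{res}, it suffices to prove $\sum|R_t-\Omega_t^{-1/2}|^2=o_p(T)$. Put $\Phi_t(\Theta)=\tr(\Omega_te^{-\Theta})+\tr\Theta$. Its gradient at $\Theta_{t-1}$ is
\[
J_t=I-\int_0^1e^{-v\Theta_{t-1}}\Omega_te^{-(1-v)\Theta_{t-1}}dv .
\]
By Lemma \ref{white} and the bounded variation of $\Omega$,
\[
\sum_t\langle J_t,\Delta_t\rangle=\sum_t\{\Phi_t(\Theta_t)-\Phi_t(\Theta_{t-1})\}+o_p(1)=O_p(\log\gamma).
\]
Thus $\sum\langle J_t,R_ty_ty_t'R_t-I\rangle=o_p(T)$. The matrices $C_t=R_tJ_tR_t$ satisfy $\max|C_t|=O_p(1)$ and $\sum|C_{t+1}-C_t|=O_p(1+\sum|\Delta_t|)=o_p(T)$. Also $\sum|y_t-\vt_t|^2=o_p(T)$. Lemma \ref{avg} therefore gives
\[
\sum_t\langle J_t,Z_t\rangle=o_p(T),\qquad Z_t:=R_t\Omega_tR_t-I .
\]
In an eigenbasis of $\Theta_{t-1}$ we have $(J_t)_{ij}=-(Z_t)_{ij}\sinh(x_{ij})/x_{ij}$. Here $x_{ij}$ is half the difference of the $i$th and $j$th eigenvalues, and the ratio is one when $x_{ij}=0$. Hence $\langle J_t,Z_t\rangle\le-|Z_t|^2$ and $\sum|Z_t|^2=o_p(T)$. Finally $\Omega_t^{1/2}R_t^2\Omega_t^{1/2}-I$ has the same eigenvalues as $Z_t$. Since $\Omega_t\ge cI$, we get $|R_t-\Omega_t^{-1/2}|\le C|R_t^2-\Omega_t^{-1}|\le C|Z_t|$. $\quad\square$

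\medskip\noindent{\bf Proof of Theorem \ref{power}}\quad
Since $\nu>8$, Lemma \ref{res} gives $P(\max|e_t|>1)\to0$. We may therefore replace $e_t$ by $e_t\one\{|e_t|\le1\}$ in the definition of $\hat u_t$. Then $\hv_t=f_t+r_t+\xi_t$, where now $\xi_t=\hv_t-E(\hv_t\mid\F_{t-1})$, and
\[
\|\xi_t\|_{\nu/2}\le C,\qquad |f_t|+|r_t|\le C,\qquad \sum|r_t|=O_p(T^{1/4}\log T).
\]

Let $\rho=\min(\|f\|_T,T^{-1/5})$. Choose a grid point with
\[
b\ge\beta,\qquad b\to\beta,\qquad N\sim\{(4\beta+1)L^2/\rho^2\}^{1/(2\beta)}.
\]
Then $T^c\le N\le CT^{2/(4\beta+1)}$, so $m=T/N\ge T^c$. Put $\sigma=\sqrt m\,T\|f\|_T^2$ and $\chi=\sigma/\sqrt T$. We have $\chi\le CT$ and
\begin{equation}\label{chi}
\chi=\frac{T\|f\|_T^2}{\sqrt N}\ge c\sqrt\ell\,\Big\{\frac{\rho}{\rho_T(\beta,L,1)}\Big\}^{2+1/(2\beta)}\ge c\sqrt\ell .
\end{equation}
In particular $\sqrt T\|f\|_T\ge N^{1/4}$ for large $T$. By Lemma \ref{ker}, the matrix $(w_{st})$ and its triangular parts have operator norm $O(\sqrt m\log T)$.

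\smallskip{\em Step 1: the numerator.} Expand $M=\sum_{s<t}w_{st}\hv_s'\hv_t$. Since $\kappa_j\ge1-(j/N)^{2\beta}$, the term that involves only $f$ is
\[
\tfrac12\sqrt m\,T\sum_j\kappa_j|\tilde f_j|^2-\tfrac12\sum_tw_{tt}|f_t|^2\ge\Big\{\frac{2\beta}{4\beta+1}-o(1)\Big\}\sigma .
\]
By (\ref{bdg}), the terms that are bilinear in $f$ and $\xi$ are
\[
O_p(\sqrt{mT}\,\|f\|_T\log T)=O_p(\sigma N^{-1/4}\log T).
\]
Let $a_t^\circ=\sum_{s<t}w_{st}\xi_s$, so that $\|a_t^\circ\|_{\nu/2}\le C$. The term that involves only $\xi$ is the martingale $\sum a_t^{\circ\prime}\xi_t=O_p(\sqrt T)=o_p(\sigma)$. The terms that involve $r$ are bounded by
\begin{multline*}
\sum_t|r_t|\cdot\max_t\Big\{\Big|\sum_{s\ne t}w_{st}(f_s+\xi_s)\Big|+\sum_s|w_{st}||r_s|\Big\}\\
=O_p\Big(T^{1/4}\log T\,\big\{\sqrt T\|f\|_T+T^{2/\nu}+m^{-1/2}T^{1/4}\log T\big\}\Big).
\end{multline*}
This is $O_p(\sigma m^{-1/4}\log T+T^{1/2-c})$. Hence
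\begin{equation}\label{num}
M\ge\{2\beta/(4\beta+1)-o_p(1)\}\sigma .
\end{equation}

{\em Step 2: the denominator.} Put $V_0^2=\sum(a_t^{\circ\prime}\hv_t)^2$, which is $O_p(T)$. Use the triangle inequality in the definition of $V$. The part of $a_t$ that comes from $f$ contributes $O_p(\sqrt{mT}\|f\|_T\log T)$. The part that comes from $r$ contributes at most $C\sum|r_s|\max|\hv_t|=O_p(T^{1/2-c})$. Thus $V\le V_0+O_p(\sigma T^{-c})$.

By Lemma \ref{ker} and (\ref{bdg}),
\begin{equation}\label{inc}
\|a_t^\circ-a_{t'}^\circ\|_{\nu/2}\le C(|t-t'|/m)^{1/2}\qquad\text{for }|t-t'|\le m .
\end{equation}
Dyadic chaining bounds the $L^{\nu/2}$ norm of the maximum of $|a_t^\circ|$ over an interval of length $m$ by $C\sum_{i\ge0}2^{2i/\nu-i/2}\le C$. There are $O(N)$ such intervals, so $\max|a_t^\circ|=O_p(N^{2/\nu})$. Furthermore
\[
|a_t-a_t^\circ|\le C\min\Big\{\sqrt T\|f\|_T+m^{-1/2}\sum|r_s|,\ \sqrt m\log T\Big\}.
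\]
Since $m^{-1/2}T^{1/4}\log T=o(N^{1/4})$, we get $\max|a_t|=O_p(\sqrt T\|f\|_T)$. Therefore
\[
\lambda_T\max|a_t|/\sigma=O_p\big(\lambda_TT^{-1}\rho^{-(2\beta+1)/(2\beta)}\big).
\]
For $q=8$ this is $O_p(T^{-c})$, because $\rho\ge cT^{-2\beta/(4\beta+1)}$ and $\beta>1/4$. For $q<8$, the condition $\nu\ge8/(4\beta-1)$ gives $N^{2/\nu}\le C\sqrt m$. The same ratio is then also $O_p(\lambda_TT^{-1}\rho^{-2}\log T)$. The better of the two bounds is $O_p(T^{2/q-1}\rho^{-1/\theta}\log^3T)$. This is $O_p(1/\log T)$, since $\rho\ge\omega_T\log^4T$ and $\theta<1$. In all cases
\begin{equation}\label{den}
D\le V_0+D_0+O_p(\sigma/\log T).
\end{equation}

Passing to subsequences, we may assume that either $\chi/\sqrt\ell\to\infty$ or $\chi=O(\sqrt\ell)$. Consider the first situation. By (\ref{num}) and (\ref{den}), $(M_+/D)^2/\min(\chi^2,\log^2T)$ is bounded away from zero in probability. Also $\log(D/D_0)\le\log\ell+\log(1+\chi)+O_p(1)$. Since $\chi\le CT$, we have $\min(\chi^2,\log^2T)/\{\ell+\log(1+\chi)\}\to\infty$, so the test rejects with probability tending to one. By (\ref{chi}), this covers case (a).

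It remains to treat case (b) with $\chi=O(\sqrt\ell)$. Then $\rho=\|f\|_T\to0$.

\smallskip{\em Step 3: the limit of $V_0$.} Lemma \ref{res} and interpolation give $\sum|\hv_t-\vt_t|^4=o_p(T)$. So $\hv_t$ can be replaced by $\vt_t$ in $V_0^2$ at a cost $o_p(T)$. By (\ref{inc}), Lemma \ref{avg} applies to $C_t=a_t^\circ a_t^{\circ\prime}$ with exponent two. Hence
\[
V_0^2=\sum_ta_t^{\circ\prime}\Omega_ta_t^\circ+o_p(T)=\sum_{s,s'}\xi_s'\Xi_{ss'}\xi_{s'}+o_p(T),\qquad
\Xi_{ss'}=\sum_{t>\max(s,s')}w_{st}w_{s't}\Omega_t .
\]
The operator norm bound and $\sum_{s,t}w_{st}^2\le CT$ give $\sum|\Xi_{ss'}|^2\le CTm\log^2T=o(T^2)$. The sum over $s'<s$ is a martingale in $s$. By the Cauchy--Schwarz inequality and (\ref{bdg}), its second moment is at most $C\sum|\Xi_{ss'}|^2$, so it is $o_p(T)$.

By Lemma \ref{ker}, the $\Xi_{ss}$ are bounded and $\sum_s|\Xi_{ss}-I_2\Omega_s/2|=o(T)$. Also $\sum|\xi_s-\vt_s|^2=o_p(T)$. Applying Lemma \ref{avg} with $C_s=\Omega_s$, we conclude that $V_0^2/T\to I_2\tau^2/2$ in probability.

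Now (\ref{num}) and (\ref{den}) yield
\[
\Big(\frac{M_+}D\Big)^2\ge\{1-o_p(1)\}\frac{2\beta+1}{4\beta+1}\,\frac{T^2\rho^4}{N\tau^2}
=\{1-o_p(1)\}\,2\ell\,\Big\{\frac{\|f\|_T}{\rho_T(\beta,L,\tau)}\Big\}^{4+1/\beta}.
\]
Since $\log(D/D_0)=O_p(\log\ell)$, the test rejects with probability tending to one. $\quad\square$

\medskip\noindent{\bf Proof of Theorem \ref{lower}(i)}\quad
As $A$ is known, the errors are observed. Put
\[
\epsilon_{it}=\Sigma^{ii}(t/T)^{-1/2}u_{it},\qquad Y_t=\epsilon_{2t}\otimes\epsilon_{1t},\qquad \mu_t=\Omega_t^{-1/2}f_t=\mathrm{vec}\,\Pi_t,
\]
where $\Pi_t=E\epsilon_{1t}\epsilon_{2t}'$. Stack these vectors into $Y$ and $\mu$. Then $EY_t=\mu_t$ and $\mathrm{Var}(Y_t)=I+O(|\mu_t|^2)$. Let $\mathcal L_\mu=dP_f/dP_0$.

Let $\mathcal G=\{\mu:\max|\mu_t|\le T^{-1/4-c_0}\}$, with $c_0>0$ small. On $\mathcal G$ we have $\sum|\mu_t|^4\to0$ uniformly. A Gaussian integration gives, uniformly for $\mu,\bar\mu\in\mathcal G$,
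\begin{equation}\label{L1}
E_0\mathcal L_\mu\mathcal L_{\bar\mu}=\prod_t\det(I-\Pi_t\bar\Pi_t')^{-1}=\exp\{\mu'\bar\mu+o(1)\}.
\end{equation}
Under $P_f$, the log likelihood ratio of observation $t$ has mean $-\frac12\log\det(I-\Pi_t\Pi_t')=\frac12|\mu_t|^2+O(|\mu_t|^4)$. It differs from $\mu_t'Y_t$ by a constant plus a quadratic form with coefficients $O(|\mu_t|^2)$. Hence, uniformly on $\mathcal G$,
\begin{equation}\label{L2}
\log\mathcal L_\mu=\mu'Y-|\mu|^2/2+o_p(1)\qquad\text{under }P_f .
\end{equation}

{\em Step 1: a prior for each $\beta$.} Fix a small $\delta>0$. Approximating $\Omega$ in $L^4$ and rescaling, choose a matrix cosine polynomial $P(r)=\sum_{j\le j_0}P^{(j)}\cos(\pi jr)$ such that
\[
\int|P|^2=\tau^2,\qquad \int|P'\Omega^{-1}P|^2\le(1+\delta)\tau^2 .
\]
Write $P_t=P((t-\frac12)/T)$. Take $b=\beta$ and
\[
\rho=(1-\varepsilon/2)\rho_T(\beta,L,\tau),\qquad N=(1-\delta)\Big\{\frac{(4\beta+1)L^2}{\rho^2}\Big\}^{1/(2\beta)},\qquad v=\frac{T\rho^2}{NI_1\tau^2}.
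\]
With independent $\mathcal N(0,I_k)$ vectors $g_j$, let
\[
f_t=\sqrt{v/T}\,P_t\sum_j\sqrt{\kappa_j}\,\phi_j(t)g_j .
\]
All estimates below are uniform in $\beta\in[\beta_0,\beta_1]$.

The sequence $P_t\phi_j(t)$ contains only frequencies within $j_0$ of $j$, and $T^{-1}\sum_t|P_t|^2\phi_j(t)^2=\tau^2$ for $j_0<j\le N$. Consequently
\[
E\|f\|_T^2\sim\rho^2,\qquad E\sum_jj^{2\beta}|\tilde f_j|^2\sim\frac{\rho^2N^{2\beta}}{4\beta+1}=(1-\delta)^{2\beta}L^2 .
\]
Both are nonnegative quadratic forms in $(g_j)$, with operator norm at most $C/N$ times their mean. Their relative variances thus tend to zero. Each $\mu_t$ is Gaussian with variance $O(\rho^2)$, and $\beta_0>1/4$. So, for $c_0$ small, the event
\[
\mathcal E=\{f\in\mathcal S(\beta,L),\ \|f\|_T\ge(1-\varepsilon)\rho_T,\ \mu\in\mathcal G\}
\]
has probability tending to one. Let $\pi_\beta$ be the prior conditioned on $\mathcal E$, and let $\bar{\mathcal L}_\beta=\int\mathcal L_\mu d\pi_\beta$.

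Let $\Gamma=\Gamma_\beta$ be the covariance of $\mu$ before conditioning. Since $v\asymp\sqrt{\ell/N}$,
\begin{equation}\label{gam}
\|\Gamma\|_{op}\le C\sqrt{\ell/N},\qquad \tr\Gamma\le C\sqrt{\ell N}=o(\sqrt T).
\end{equation}
With $\Psi_t=P_t'\Omega_t^{-1}P_t$, Lemma \ref{ker} gives
\[
\tr\Gamma^2=\frac{v^2}m\sum_{s,t}w_{st}^2\tr(\Psi_s\Psi_t)\le\frac{v^2}m\sum_t|\Psi_t|^2\sum_sw_{st}^2\le\{1+\delta+o(1)\}v^2NI_2\tau^2 .
\]
Here $v^2NI_2\tau^2=4\ell(1-\varepsilon/2)^{4+1/\beta}/(1-\delta)$. For $\delta$ small and $T$ large we therefore have
\begin{equation}\label{gam2}
\tfrac14\tr\Gamma^2\le(1-\varepsilon/2)\ell .
\end{equation}

{\em Step 2: the size of $\bar{\mathcal L}_\beta$.} Draw $f$ from $\pi_\beta$ and the data from $P_f$. By (\ref{L2}) and Markov's inequality, with probability tending to one the posterior gives mass at least $1/2$ to $\{\mu:\log\mathcal L_\mu\le\mu'Y-|\mu|^2/2+1\}$. Bound $\pi_\beta$ by twice the unconditioned prior and integrate. On the above event this gives
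\[
\log\bar{\mathcal L}_\beta\le C+\tfrac12Y'\tilde\Gamma Y-\tfrac12\log\det(I+\Gamma),\qquad \tilde\Gamma=\Gamma(I+\Gamma)^{-1}.
\]

Write $Y=\mu+\xi$. Under the unconditioned prior, $\mathrm{Var}(\mu'\tilde\Gamma\mu)\le2\tr\Gamma^4\to0$ and $E|\tilde\Gamma\mu|^2\le\tr\Gamma^3\to0$. Since $\mathcal E$ has probability tending to one, we get $\mu'\tilde\Gamma\mu=\tr(\tilde\Gamma\Gamma)+o_p(1)$ and $\mu'\tilde\Gamma\xi=o_p(1)$ under $\pi_\beta$. Given $\mu\in\mathcal G$, the $\xi_t$ are independent and centred with bounded fourth moments. So $\xi'\tilde\Gamma\xi$ has mean $\tr\tilde\Gamma+O(\max|\mu_t|^2\tr\Gamma)=\tr\tilde\Gamma+o(1)$ and variance $O(\tr\Gamma^2)=O(\ell)$. As $\tilde\Gamma\Gamma+\tilde\Gamma=\Gamma$,
\[
\log\bar{\mathcal L}_\beta\le\tfrac12\{\tr\Gamma-\log\det(I+\Gamma)\}+O_p(\sqrt\ell)\le\tfrac14\tr\Gamma^2+O_p(\sqrt\ell).
\]
Let $K_T=(\log T)^{1-\varepsilon/4}$. By (\ref{gam2}),
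\begin{equation}\label{trunc}
E_0\big[\bar{\mathcal L}_\beta\one\{\bar{\mathcal L}_\beta\le K_T\}\big]\to1 .
\end{equation}

{\em Step 3: mixing over $\beta$.} Take $n=\lfloor(\log T)/\ell\rfloor$ equally spaced values of $\beta$ spanning $[\beta_0,\beta_1]$. Since $N\asymp(T^2/\ell)^{1/(4\beta+1)}$, any two of the corresponding values of $N$ differ by a factor of at least $c(\log T)^c$. By (\ref{gam}), $\tr(\Gamma_\beta\Gamma_{\beta'})\to0$ uniformly over distinct pairs. For such pairs, (\ref{L1}) gives
\[
E_0\bar{\mathcal L}_\beta\bar{\mathcal L}_{\beta'}\le\{1+o(1)\}\det(I-\Gamma_\beta\Gamma_{\beta'})^{-1/2}=1+o(1).
\]
By (\ref{trunc}), the variable $n^{-1}\sum_\beta\bar{\mathcal L}_\beta\one\{\bar{\mathcal L}_\beta\le K_T\}$ has mean $1-o(1)$ under $P_0$. Its second moment is at most $1+o(1)+K_T/n=1+o(1)$, so it tends to one in $L^2(P_0)$. The larger variable $n^{-1}\sum_\beta\bar{\mathcal L}_\beta$ has mean one, and hence tends to one in $L^1(P_0)$. The average power of $\varphi_T$ under these priors is therefore $E_0\varphi_T+o(1)$. $\quad\square$

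\medskip\noindent{\bf Proof of Theorem \ref{lower}(ii)}\quad
For $\beta<1/2$ we have $\mathcal S(1/2,L)\subset\mathcal S(\beta,L)$ and $\omega_T(\beta,q)=\omega_T(1/2,q)$. So we may assume $\beta\ge1/2$. Let $\psi\ge0$ be a smooth nonzero function with compact support in $(0,1)$, and let $\mathbf e$ denote a first coordinate vector of any dimension. Put
\[
n=\big\lceil T^{2(1-2/q)/(2\beta+1)}\big\rceil,\qquad \varsigma=C_1\delta_Tn^{1/2-\beta},\qquad
f_t^{(i)}=\varsigma\,\psi\Big(\frac{n(t-\frac12)}T-i+1\Big)\mathbf e
\]
for $1\le i\le n$. These paths have disjoint supports, $\varsigma\to0$ and $T/n\to\infty$. For $C_1$ large, $\|f^{(i)}\|_T\ge c\varsigma n^{-1/2}\ge\delta_T\omega_T$. Also
\begin{equation}\label{mass}
\sum_t|f_t^{(i)}|\le C\varsigma T/n\le C\delta_TT^{2/q}.
\end{equation}

The $\phi_j$ are eigenvectors of the second difference operator with reflecting ends, with eigenvalues $-4\sin^2(\pi j/2T)$. Applying this operator $a$ times gives $\sum_jj^{4a}|\tilde f_j^{(i)}|^2\le C_a\varsigma^2n^{4a-1}$ for every integer $a\ge0$. By H\"older's inequality, $\sum_jj^{2\beta}|\tilde f_j^{(i)}|^2\le C\varsigma^2n^{2\beta-1}\to0$. Thus $f^{(i)}\in\mathcal S(\beta,L)$ for large $T$.

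Now define a null model. Draw $i$ uniformly from $\{1,\dots,n\}$ and include it in $\F_0$. Given $i$, the errors are independent. With probability
\[
p_t=|f_t^{(i)}|\big/\big(|f_t^{(i)}|+T^{2/q}\big),
\]
let $u_t=\pm T^{1/q}(\mathbf e',-\mathbf e')'$ with a symmetric sign. Otherwise draw $u_t$ as under $P_{f^{(i)}}$. The errors are centred and
\[
E(\vt_t\mid\F_{t-1})=(1-p_t)f_t^{(i)}-p_tT^{2/q}\mathbf e=0 .
\]
At each date $p_t$ is nonzero for at most one $i$. Hence, by (\ref{mass}),
\[
E|u_t|^q\le C+Cn^{-1}\varsigma T^{1-2/q}\le C .
\]
So the model satisfies $H_0$ and {\bf B1}$(q)$. The law of the observations is within total variation distance $\max_i\sum_tp_t\le C\delta_T$ of $n^{-1}\sum_iP_{f^{(i)}}$. It follows that $\min_iE_{f^{(i)}}\varphi_T\le\alpha+o(1)$. $\quad\square$

\section*{References}
\begin{description}
\item[]{\sc Bahadur, R.R., and Savage, L.J.} (1956) The nonexistence of certain statistical procedures in nonparametric problems. \textit{Annals of Mathematical Statistics} 27, 1115--1122.
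\item[]{\sc Boswijk, H.P., Cavaliere, G., Georgiev, I., and Rahbek, A.} (2021) Bootstrapping non-stationary stochastic volatility. \textit{Journal of Econometrics} 224, 161--180.
\item[]{\sc Brown, R.L., Durbin, J., and Evans, J.M.} (1975) Techniques for testing the constancy of regression relationships over time. \textit{Journal of the Royal Statistical Society B} 37, 149--192.
\item[]{\sc Cardoso, J.-F., and Laheld, B.H.} (1996) Equivariant adaptive source separation. \textit{IEEE Transactions on Signal Processing} 44, 3017--3030.
\item[]{\sc Ermakov, M.S.} (1990) Minimax detection of a signal in Gaussian white noise. \textit{Theory of Probability and its Applications} 35, 667--679.
\item[]{\sc Ermakov, M.S.} (2006) Minimax detection of signal in weighted Gaussian white noise. \textit{Journal of Mathematical Sciences} 137, 4516--4524.
\item[]{\sc Ethier, S.N., and Kurtz, T.G.} (1986) \textit{Markov Processes: Characterization and Convergence}. Wiley, New York.
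\item[]{\sc Fan, J., Liao, Y., and Yao, J.} (2015) Power enhancement in high-dimensional cross-sectional tests. \textit{Econometrica} 83, 1497--1541.
\item[]{\sc Giai Gianetto, Q., and Ra\"{\i}ssi, H.} (2015) Testing instantaneous causality in presence of nonconstant unconditional covariance. \textit{Journal of Business and Economic Statistics} 33, 46--53. Assumptions are quoted from the 2012 version, arXiv:1207.3246.
\item[]{\sc Gibbs, I., and Cand\`es, E.} (2021) Adaptive conformal inference under distribution shift. \textit{Advances in Neural Information Processing Systems} 34.
\item[]{\sc Granger, C.W.J.} (1969) Investigating causal relations by econometric models and cross-spectral methods. \textit{Econometrica} 37, 424--438.
\item[]{\sc Hadad, V., Hirshberg, D.A., Zhan, R., Wager, S., and Athey, S.} (2021) Confidence intervals for policy evaluation in adaptive experiments. \textit{Proceedings of the National Academy of Sciences} 118, e2014602118.
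\item[]{\sc Horowitz, J.L., and Spokoiny, V.G.} (2001) An adaptive, rate-optimal test of a parametric mean-regression model against a nonparametric alternative. \textit{Econometrica} 69, 599--631.
\item[]{\sc Ingster, Yu.I.} (1982) Minimax nonparametric detection of signals in white Gaussian noise. \textit{Problems of Information Transmission} 18, 130--140.
\item[]{\sc Ingster, Yu.I., and Suslina, I.A.} (2003) \textit{Nonparametric Goodness-of-Fit Testing under Gaussian Models}. Springer, New York.
\item[]{\sc Ji, P., and Nussbaum, M.} (2012) Sharp adaptive nonparametric testing for Sobolev ellipsoids. arXiv:1210.8162.
\item[]{\sc Lai, T.L., and Wei, C.Z.} (1982) Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \textit{Annals of Statistics} 10, 154--166.
\item[]{\sc Luedtke, A.R., and van der Laan, M.J.} (2016) Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. \textit{Annals of Statistics} 44, 713--742.
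\item[]{\sc L\"utkepohl, H.} (2005) \textit{New Introduction to Multiple Time Series Analysis}. Springer, Berlin.
\item[]{\sc Marteau, C., and Sapatinas, T.} (2016) Minimax signal detection under weak noise assumptions. arXiv:1611.09008.
\item[]{\sc Spokoiny, V.G.} (1996) Adaptive hypothesis testing using wavelets. \textit{Annals of Statistics} 24, 2477--2498.
\item[]{\sc Tsuda, K., R\"atsch, G., and Warmuth, M.K.} (2005) Matrix exponentiated gradient updates for on-line learning and Bregman projection. \textit{Journal of Machine Learning Research} 6, 995--1018.
\item[]{\sc Wu, J., Wu, R., and Xiao, Z.} (2025) A nonparametric test for instantaneous causality with time-varying variances. \textit{Econometric Theory}, doi:10.1017/S0266466624000409.
\end{description}

\end{document}
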